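# A Short Proof of Certified Adversarial Robustness Under the Bounded Support Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by controlling how much a probability measure changes under translation. Kou, Zheng and Wang (2022) derived certificates for uniform smoothing measures from Wasserstein and total variation relaxations. The hardest part of their result is the total variation radius of a cube under $l_2$ perturbations, which they obtain through a long case analysis. In this paper, we derive that radius from one algebraic identity and one derivative. The argument also proves the existence of the threshold between the two regimes of the radius, which was previously asserted on the basis of plots, and shows that in dimension $d$ its distance from $1$ is asymptotic to $e^{-\sqrt d-1/2}$. Together with short arguments for the other radii and for the dual problem, this gives a self-contained proof of the whole certification theorem.

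## 1. Introduction

Small perturbations of an input can change the prediction of a neural network. Randomized smoothing defends against them by taking a majority vote over noisy copies of the input, and its guarantees hold for any architecture (Cohen et al., 2019).

Kou et al. (2022) study noise with a bounded support set. We take their main theorem to be the certification result formed by their Theorem 4.9 and Table 1, together with the radii in their Theorems 4.2, 4.4 and 4.5. It says that a prediction with smoothed margin $M$ is certified when $M-2\xi\ge0$, where $\xi$ is an explicit total variation radius, and that $M-2\xi$ is the value of their relaxed optimization problem.

Most of these radii already have short derivations. The exception is the cube under $l_2$ perturbations, which requires the value of

$$\min\Big\{\prod_{i=1}^d(1-u_i):\ u_i\ge0,\ \|u\|_2\le t\Big\},\qquad 0<t<1. \tag{1}$$

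The only earlier treatment of (1) in all dimensions that we know is Appendix I of Kou et al. (2022). This paper contributes the following.

- We solve (1) by a single argument for all $d\ge2$ and $0<t<1$. Completing a square identifies the possible minimizers, and the sign of one derivative decides among them (Appendix B).
- We evaluate the relaxed problem and its Lagrange function with one test function, avoiding both transport duality and the exchange of infimum and supremum (Appendix D).
- We reprove the accompanying negative results. The lower bound for $l_p$ balls, originally derived by approximations for large $d$, is shown to hold in every dimension (Appendix C).

## 2. Related Works

**Total Variation Certificates.** Bounding the change of a class probability by total variation is standard. Pinot et al. (2021) develop this approach and give the Gaussian radius. Kou et al. (2022) work in the framework of Dvijotham et al. (2020), with a Wasserstein ball and a total variation ball in place of an $f$-divergence ball.

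**Uniform Smoothing.** Lee et al. (2019, Proposition 1) treat the cube under $l_1$ and $l_\infty$ perturbations. The product formula for a fixed translate of the cube appears in Blum et al. (2020, Lemma B.4). Yang et al. (2020, Theorem I.19) treat the Euclidean ball, and Kumar et al. (2020) prove limitations of the cube and the $l_1$ ball. We reprove what we need of these results and claim no novelty for them.

**Extremal Products.** Varying two coordinates at a time is a classical method for symmetric inequalities, and extremizers with all but one coordinate equal are a familiar outcome; see Cîrtoaje (2007). Identity (5) below is folklore in competition mathematics, where it is used to prove $(1-a)(1-b)(1-c)(1-d)\ge abcd$ for nonnegative numbers whose squares sum to $1$. Jaap and Sander (2025) study the closely related problem of projecting a point onto $\{\prod_i y_i=1\}$. For a point on the diagonal, their solution path corresponds after a change of variables to the two families in Appendix B. They identify the global minimizer in dimension two and note the difficulty of doing so in higher dimensions.

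## 3. Problem Setting

Let $\phi:\mathbb R^d\to\{\pm1\}$ be a measurable base classifier and $\mu$ a probability measure on $\mathbb R^d$. We write $z+\mu$ for the translate of $\mu$ by $z$, and $TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Fix an input $x$, a perturbation size $\epsilon>0$ and an exponent $0<q\le\infty$.

**Definition 1** (margin, certification, radius). *The margin is $M=\mathbb E_{x+\mu}[\phi]$. The input is certified if $\mathbb E_{x+z+\mu}[\phi]\ge0$ whenever $\|z\|_q\le\epsilon$. The total variation radius is*

$$\xi_q(\epsilon)=\sup_{\|z\|_q\le\epsilon}TV(\mu,z+\mu).$$

Thus $\xi_q(\epsilon)$ is the smallest radius of a total variation ball around $x+\mu$ that contains every perturbed measure. The value $1$ means that the relaxation gives no information.

We denote by $\mathcal U(B_p(r))$ the uniform measure on the centered $l_p$ ball of radius $r$, and put

$$t=\frac{\epsilon}{2r},\qquad \delta=\max_{\|z\|_q\le\epsilon}\|z\|_2=\epsilon\max\{1,d^{1/2-1/q}\}.$$

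The last equality follows from $\|z\|_2\le\|z\|_q$ for $q\le2$ and from Hölder's inequality for $q>2$. The respective maximizers are $\epsilon e_1$ and $\epsilon d^{-1/q}\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

## 4. Certification Procedures

We state the radii first and the certificate afterwards. Theorems 4.1–4.6 carry the same numbers as their counterparts in Kou et al. (2022). All proofs are in the appendices.

### 4.1. Relaxation Using Wasserstein Distance

For $p>0$, let $W_p(\mu,\nu)$ be the infimum of $(\mathbb E\|X-Y\|_2^p)^{1/p}$ over couplings $(X,Y)$ of $\mu$ and $\nu$.

**Theorem 4.1.** *If $\|z\|_q\le\epsilon$, then $W_p(\mu,z+\mu)\le\delta$.*

### 4.2. Relaxation Using Total Variation Distance

#### 4.2.1. Gaussian Probability Measure

**Theorem 4.2.** *For $\mu=\mathcal N(0,\sigma^2I)$, we have $\xi_q(\epsilon)=2G(\frac{\delta}{2\sigma})-1$, where $G$ is the standard normal distribution function.*

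#### 4.2.2. Uniform Probability Measure

**Theorem 4.3.** *For $\mu=\mathcal U(B_1(r))$ and $\epsilon\ge2rd^{1/q-1}$, we have $\xi_q(\epsilon)=1$.*

**Theorem 4.4.** *Let $\mu=\mathcal U(B_2(r))$. If $\delta\ge2r$, then $\xi_q(\epsilon)=1$. If $\delta\le2r$, then*

$$\xi_q(\epsilon)=1-\int_0^{\arccos\frac{\delta}{2r}}\sin^d\theta\,d\theta\Big/\int_0^{\pi/2}\sin^d\theta\,d\theta .$$

**Theorem 4.5.** *Let $\mu=\mathcal U(B_\infty(r))$. If $t\ge1$, then $\xi_q(\epsilon)=1$ for every $q$. If $t<1$, then*

$$\xi_1(\epsilon)=t,\qquad \xi_\infty(\epsilon)=1-(1-t)^d.$$

*For each $d\ge2$ there is a threshold $t_d$, with $\sqrt{1-1/d}\le t_d<1$ and $1-t_d\le e^{1-\sqrt{d-1}}$, such that*

$$\xi_2(\epsilon)=\begin{cases}1-\big(1-t/\sqrt d\big)^d,&0<t\le t_d,\\[4pt] 1-c(1-c)^{d-1}\ \text{ with }\ c=\dfrac{1-\sqrt{dt^2-d+1}}{d},&t_d<t<1.\end{cases} \tag{2}$$

In dimension one all the norms coincide, so $\xi_2=\xi_1$.

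**Theorem 4.6.** *Let $\mu=\mathcal U(B_p(r))$ with $1\le p<\infty$. For every $d$ and $q$,*

$$\xi_q(\epsilon)\ge\frac1{\Gamma(1/p)}\int_0^{(d/p)t^p}w^{1/p-1}e^{-w}\,dw=2\int_0^{b}\exp\Big(\frac1p-e\big(2y\,\Gamma(1+\tfrac1p)\big)^p\Big)dy,$$

*where $b=\epsilon d^{1/p}\big/\big(4r(pe)^{1/p}\Gamma(1+\frac1p)\big)$.*

For fixed $\epsilon$, $r$ and $p$, this bound tends to $1$ as $d$ grows, which is the curse of dimensionality for these measures.

### 4.3. Verifying the Certificate

Fix $\xi\ge0$ and $\alpha,H,C>0$. For $g\in L^1(\mathbb R^d)$, let $N(g)$ be the supremum of $\int fg$ over all $f$ such that $fg$ is integrable and $|f(y)-f(y')|\le H\|y-y'\|_2^\alpha$ for all $y,y'$. The relaxed problem and its Lagrange function are

$$V=\inf_{\|g\|_1\le2\xi,\ N(g)\le C}\Big(M+\int\phi g\Big),\qquad L(\lambda)=\inf_{\|g\|_1\le2\xi}\Big(M+\int\phi g+\lambda\big(N(g)-C\big)\Big), \tag{3}$$

with the convention $0\cdot\infty=0$. Both programs of Kou et al. (2022) have this form. For Wasserstein order $p\le1$ they take $(\alpha,H,C)=(p,1,\delta)$. For $p>1$ they take $\alpha=1$, with $H$ and $C$ depending on a bound for the supports.

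**Theorem 4.7** (certification).

*(a) If $TV(x+\mu,\nu)\le\xi$, then $\mathbb E_\nu[\phi]\ge M-2\xi$. In particular, $x$ is certified whenever $M-2\xi_q(\epsilon)\ge0$.*

*(b) If $\phi$ is not almost everywhere constant, then for all $\lambda\ge0$,*

$$L(\lambda)=M-2\xi-\lambda C,\qquad V=\max_{\lambda\ge0}L(\lambda)=M-2\xi.$$

Substituting Theorems 4.2, 4.4 and 4.5 into (a) gives all seven rows of Table 1 of Kou et al. (2022). Part (b) gives their Theorem 4.9.

### 4.4. Relationship with Previous Work

Formula (2) is due to Kou et al. (2022). They solve (1) for $d=2$ through three successive differentiations, and for $d=3$ by splitting $\epsilon$ into three ranges. These cases reduce the general problem to one variable, whose critical points they find by factoring a quartic. The final comparison, which produces $t_d$ and its rate, is asserted with reference to plots. The classical principle of $d-1$ equal coordinates would shorten the reduction, but would leave the critical points and the comparison to be dealt with.

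In Appendix B, identity (5) replaces the low-dimensional cases, the reduction and the quartic. We then index the candidates by their small coordinate instead of their length. All of them lie on one curve, so the single derivative (6) performs every comparison.

Four points in the original statements need care.

1. Their "exponential rate" for $t_d\to1$ is exponential in $\sqrt d$. Remark B.1 shows that no faster rate holds.
2. Their Theorem 4.5 also equates $1-(1-t/\sqrt d)^d$ with $1-e^{-t\sqrt d}$. This is only an approximation, and their Table 1 uses the exact expression. Similarly, $\xi$ in their equation (4) should read $2\xi$, as in their Theorem 4.9 and Table 1.
3. Their proof of Theorem 4.9 uses that $\phi$ takes the values $\pm1$ and has a decision boundary. The hypothesis in (b) is necessary: $N(g)<\infty$ forces $\int g=0$, so a constant $\phi$ gives $V=M$.
4. Their Theorems 4.7 and 4.8 serve to show that $V$ bounds the perturbed margins from below, which also follows from (a) and (b). The equivalence stated in their Theorem 4.7 holds only as this inequality, since (3) omits nonnegativity of the perturbed density and $V$ can be less than $-1$.

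## 5. Conclusion

The certificates of Kou et al. (2022) follow from the definition of total variation once the radii are known. The one difficult radius, that of the cube under $l_2$ perturbations, is determined by completing a square and differentiating once.

## References

Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020. arXiv:2002.03517.

Cîrtoaje, V. The equal variable method. *Journal of Inequalities in Pure and Applied Mathematics*, 8(1), Article 15, 2007.

Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

Dvijotham, K., Hayes, J., Balle, B., Kolter, Z., Qin, C., Gyorgy, A., Xiao, K., Gowal, S., and Kohli, P. A framework for robustness certification of smoothed classifiers using f-divergences. In *ICLR*, 2020.

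Jaap, P. and Sander, O. How to project onto SL($n$). arXiv:2501.19310, 2025.

Kou, Y., Zheng, Q., and Wang, Y. Certified adversarial robustness under the bounded support set. In *ICML*, PMLR 162, 2022.

Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. In *ICML*, 2020.

Lee, G.-H., Yuan, Y., Chang, S., and Jaakkola, T. S. Tight certificates of adversarial robustness for randomly smoothed classifiers. In *NeurIPS*, 2019.

Pinot, R., Meunier, L., Yger, F., Gouy-Pailler, C., Chevaleyre, Y., and Atif, J. On the robustness of randomized classifiers to adversarial examples. arXiv:2102.10875, 2021.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. In *ICML*, 2020. arXiv:2002.08118.

## A. Proofs of Theorems 4.1–4.4

Throughout the appendices, $X\sim\mu$. We begin with a standard observation.

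**Lemma A.1.** *Suppose that $\mu$ has a density $f(y)$ which, with the other coordinates fixed, is a nonincreasing function of $|y_1|$. Then for $s\ge0$,*

$$TV(\mu,se_1+\mu)=\mathbb P(|X_1|\le s/2). \tag{4}$$

*Proof.* The difference $f(y)-f(y-se_1)$ is nonnegative for $y_1\le s/2$ and nonpositive otherwise. The distance is therefore attained on that half-space, and equals $\mathbb P(X_1\le s/2)-\mathbb P(X_1\le-s/2)$. □

*Proof of Theorem 4.1.* The coupling $(X,X+z)$ gives $W_p(\mu,z+\mu)\le\|z\|_2\le\delta$. □

*Proof of Theorems 4.2 and 4.4.* Both measures are rotation invariant, so (4) gives $\xi_q(\epsilon)=\mathbb P(|X_1|\le\delta/2)$. For the Gaussian this is $2G(\frac\delta{2\sigma})-1$. For the ball, $|X_1|/r$ has density proportional to $(1-s^2)^{(d-1)/2}$ on $[0,1]$, and the substitution $s=\cos\theta$ gives the formula. □

*Proof of Theorem 4.3.* The vector $z=(2r/d)\mathbf 1$ has $\|z\|_q\le\epsilon$ and $\|z\|_1=2r$. Hence $B_1(r)$ and $z+B_1(r)$ have disjoint interiors. □

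## B. Proof of Theorem 4.5

Put $u_i=|z_i|/(2r)$. The cube meets its translate by $z$ in a box, so

$$TV(\mu,z+\mu)=1-F(u),\qquad F(u)=\prod_{i=1}^d\max\{1-u_i,0\}.$$

We must minimize $F$ over $u\ge0$ with $\|u\|_q\le t$. If $t\ge1$, then $u=e_1$ gives $F=0$, so assume $t<1$.

For $q=\infty$, the minimum is $F(t\mathbf 1)=(1-t)^d$. For $q=1$, the union bound gives $F(u)\ge1-\sum_iu_i\ge1-t$, with equality at $te_1$.

Now let $q=2$ and $d\ge2$. A minimizer $u$ exists by compactness. It has $\|u\|_2=t$, because $F$ is positive and strictly decreasing in each coordinate on $[0,1)^d$.

**Step 1: the candidates.** Let $a,b$ be any two coordinates of $u$. We may move $(a,b)$ along the quarter circle on which $a^2+b^2$ is constant, keeping the other coordinates fixed. Since

$$2(1-a)(1-b)=(a+b-1)^2+1-(a^2+b^2), \tag{5}$$

no such move can bring $a+b$ closer to $1$.

If $a+b>1$, we could reach the sum $1$ by moving toward an axis, where the sum is $\sqrt{a^2+b^2}\le t<1$. If $a+b<1$ and $a\ne b$, a small move toward the diagonal would increase the sum. Hence every pair of coordinates satisfies

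$$a+b=1\qquad\text{or}\qquad a=b<\tfrac12 .$$

Suppose that the coordinates are not all equal, and let $c$ be the smallest. Every larger coordinate equals $1-c$, so $0<c<\frac12$. There is only one such coordinate, since two would sum to more than $1$. Up to a permutation, $u$ is therefore either the diagonal vector $(t/\sqrt d)\mathbf 1$ or

$$v(c)=(1-c,c,\dots,c),\qquad 0<c<\tfrac12 .$$

**Step 2: the comparison.** For $0<c\le\frac12$, let $m=m(c)$ be the quadratic mean of the coordinates of $v(c)$, so that

$$d\,m^2=\|v(c)\|_2^2=1-2c+d\,c^2 .$$

We compare $v(c)$ with the diagonal vector of the same length through

$$\Delta(c)=\log\frac{F(v(c))}{F(m\mathbf 1)}=\log c+(d-1)\log(1-c)-d\log(1-m).$$

Since $d\,m\,m'=d\,c-1$, we have

$$\Delta'(c)=(1-d\,c)\left(\frac1{c(1-c)}-\frac1{m(1-m)}\right). \tag{6}$$

For $c<\frac12$, the mean $m$ lies strictly between $c$ and $1-c$. Thus $m(1-m)>c(1-c)$, and the second factor in (6) is positive. It follows that $\Delta$ increases strictly on $(0,\frac1d]$, starting from $\Delta(0^+)=-\infty$, and decreases on $[\frac1d,\frac12]$, ending at $\Delta(\frac12)=0$. So $\Delta$ has a unique zero $c_d$ in $(0,\frac1d]$, and on $(0,\frac12]$,

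$$\Delta(c)<0\iff c<c_d .$$

Set $t_d=\|v(c_d)\|_2$. As $c$ goes from $0$ to $\frac1d$, the length $\|v(c)\|_2$ decreases strictly from $1$ to $\sqrt{1-1/d}$. Hence $\sqrt{1-1/d}\le t_d<1$, and the length maps $(0,c_d)$ bijectively onto $(t_d,1)$.

For $t\le t_d$, no $v(c)$ of length $t$ beats the diagonal vector, so the minimum is $(1-t/\sqrt d)^d$. For $t>t_d$, exactly one does. Its parameter $c$ is the smaller root of $1-2c+d\,c^2=t^2$, and the minimum is $c(1-c)^{d-1}$. This proves (2).

**Step 3: the rate.** We have $t_d\ge1-c_d$ and $(1-c_d)^{d-1}\ge(1-1/d)^{d-1}\ge1/e$. The equation $\Delta(c_d)=0$ therefore gives

$$1-t_d\le c_d=\frac{(1-t_d/\sqrt d)^d}{(1-c_d)^{d-1}}\le e^{1-t_d\sqrt d}\le e^{1-\sqrt{d-1}}. \tag{7}$$

This completes the proof. □

**Remark B.1.** By (7), $d\,c_d\to0$ and $\sqrt d\,(1-t_d)\to0$. Using $1-t_d^2=c_d(2-d\,c_d)$ and the equality in (7), we obtain

$$1-t_d\sim c_d\sim(1-t_d/\sqrt d)^d=\exp\big(-t_d\sqrt d-t_d^2/2+O(d^{-1/2})\big)\sim e^{-\sqrt d-1/2}.$$

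## C. Proof of Theorem 4.6

Let $S=|X_1|/r$. The shift $\epsilon e_1$ is admissible for every $q$, so (4) gives $\xi_q(\epsilon)\ge\mathbb P(S\le t)$.

Slicing the ball shows that $S$ has density proportional to $(1-s^p)^{(d-1)/p}$ on $[0,1]$. Hence $Y=-\log(1-S^p)$ has density on $(0,\infty)$ proportional to

$$(e^y-1)^{1/p-1}e^{-(d/p)y}=y^{1/p-1}e^{-(d/p)y}\cdot\Big(\frac{y}{e^y-1}\Big)^{1-1/p}.$$

Let $Z$ have the gamma density proportional to $y^{1/p-1}e^{-(d/p)y}$. The last factor above is nonincreasing, so the density of $Y$ minus that of $Z$ is first nonnegative and then nonpositive. Its total integral is zero, which gives $\mathbb P(Y\le y)\ge\mathbb P(Z\le y)$ for all $y$. Since $S^p\le Y$,

$$\mathbb P(S\le t)\ge\mathbb P(Y\le t^p)\ge\mathbb P(Z\le t^p)=\frac1{\Gamma(1/p)}\int_0^{(d/p)t^p}w^{1/p-1}e^{-w}\,dw .$$

The substitution $w=e\big(2y\,\Gamma(1+\frac1p)\big)^p$ gives the second form of the bound. □

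## D. Proof of Theorem 4.7

(a) With $A=\{\phi=1\}$, we have $\mathbb E_\nu[\phi]-M=2\big(\nu(A)-(x+\mu)(A)\big)\ge-2\xi$.

(b) Since $\int\phi g\ge-\|g\|_1$ and $N(g)\ge0$, we have $V\ge M-2\xi$ and $L(\lambda)\ge M-2\xi-\lambda C$.

For the reverse inequalities, fix $\eta>0$. The average of $\phi$ over a Euclidean ball of radius $\eta$ depends continuously on the center. If this average took only the values $\pm1$, it would be constant, and $\phi$ would be constant almost everywhere. So some such ball meets $\{\phi=1\}$ and $\{\phi=-1\}$ in sets $A_+$ and $A_-$ of positive volume. Writing $\mathcal I_A$ for the indicator of $A$, put

$$g=\xi\left(\frac{\mathcal I_{A_-}}{\mathrm{Vol}(A_-)}-\frac{\mathcal I_{A_+}}{\mathrm{Vol}(A_+)}\right).$$

Then $\|g\|_1=2\xi$ and $\int\phi g=-2\xi$. Every $f$ in the definition of $N$ varies by at most $H(2\eta)^\alpha$ on the ball, so $N(g)\le\xi H(2\eta)^\alpha$.

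For small $\eta$ we have $N(g)\le C$, and therefore $V\le M-2\xi$. Letting $\eta\to0$ gives $L(\lambda)\le M-2\xi-\lambda C$. The maximum of $L$ is then attained at $\lambda=0$ and equals $V$. □
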